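# Constraints Invisible to W-Mappings: A Lower Bound for Split Variational Inclusion Problems with Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The implicit algorithm of Ceng and Yuan for split variational inclusions uses a countable family of nonexpansive mappings only through its W-mappings $W_n$. We ask how far nonexpansivity can be relaxed by any method with this access. Let the mappings be $\kappa$-strict pseudocontractions with $0<\kappa<1$, and let the weights satisfy $0<\zeta_i\le l<1$. Let $\Theta$ be the supremum of the products of $\zeta_i(1+\kappa)^2/(1-\kappa)^2$ over blocks of consecutive indices $i\ge2$. If $\Theta$ exceeds a constant depending only on $\kappa$ and $l$, we construct two problems in $\mathbb R^6$ with different unique solutions, the same split data, and identical $W_n$ for every $n$. No method with this access can solve both. For all weights, the solution sets of two such indistinguishable problems are disjoint or meet in a common face, and for large $\Theta$ every exposed face can occur. If $\Theta\le1+\kappa$, an averaged form of the algorithm converges strongly, although the original form can fail. For constant weights, the two ranges of $\Theta$ cover all cases.

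**Keywords:** split variational inclusion; W-mapping; strict pseudocontraction; lower bound; face of a convex set; implicit iterative method

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$. We write $\mathrm{Fix}(S)$ for the fixed-point set of a mapping $S$, and $\to$ and $\rightharpoonup$ for strong and weak convergence. The split variational inclusion problem [1,2] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
Put $J^B_\lambda=(I+\lambda B)^{-1}$ and
$$G=J^{B_1}_\lambda\big(I+\gamma A^*(J^{B_2}_\lambda-I)A\big),\qquad \lambda>0,\quad 0<\gamma<\|A\|^{-2}.$$

Let $\{S_i\}_{i\ge1}$ be self-mappings of $H_1$, and fix weights $\zeta_i\in(0,l]$ with $l<1$. The W-mappings [3] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1}$$
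We set $F_0=H_1$, $F_n=\bigcap_{i\le n}\mathrm{Fix}(S_i)$, $F=\bigcap_nF_n$ and $\Omega=\Gamma\cap F$.

Let $f$ be a contraction on $H_1$ with coefficient $\alpha\in(0,1)$. Let $D$ be a bounded linear operator with $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$, and let $0<\xi<\bar\xi/\alpha$. Building on the general iterative method of [4], Ceng and Yuan [5] studied the scheme
$$\begin{cases}y_n=G\big(\gamma_nx_n+(1-\gamma_n)W_ny_n\big),\\ x_{n+1}=\alpha_n\xi f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nD]y_n.\end{cases}\tag{2}$$
For nonexpansive $S_i$, nonempty $\Omega$ and suitable parameters, their theorem gives strong convergence to the unique $z\in\Omega$ satisfying
$$\langle(D-\xi f)z,z-p\rangle\le0,\qquad\forall p\in\Omega.\tag{3}$$
Their argument rests on the identity $\mathrm{Fix}(W_n)=F_n$ of Shimoji and Takahashi [3]. Recently, Sulaver [6] gave a quantitative form of this identity and weakened the conditions on the weights, again for nonexpansive mappings.

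The standard larger class is that of Browder and Petryshyn [7]. A mapping $S$ is a *$\kappa$-strict pseudocontraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y.$$
Throughout, $\kappa\in(0,1)$ and $\Lambda=(1+\kappa)/(1-\kappa)$. If each $S_i$ can be evaluated separately, it can be replaced by the nonexpansive mapping $\kappa I+(1-\kappa)S_i$. Our question concerns what can be done from the mappings (1) themselves.

The closest earlier work is on compositions. Bartz, Dao and Phan [8] and Giselsson and Moursi [9] gave conditions under which compositions of strict pseudocontractions are again strict pseudocontractions. Cegielski [10] and Cegielski, Reich and Zalas [11] studied fixed points and regularity of such products. For instance, iterating [8, Proposition 2.5] shows that every $W_n$ is averaged when $l\Lambda^2\le1$. When such conditions fail, a particular $W_n$ may acquire false fixed points and a particular algorithm may fail. It remains conceivable that a better algorithm recovers the solution by comparing $W_1,W_2,\dots$ at many points.

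To address all algorithms at once, we use the following terms. An *instance* consists of $A,B_1,B_2$ and $\kappa$-strict pseudocontractions $\{S_i\}$ with $\Omega\ne\emptyset$. For given weights, two instances are *W-equivalent* if they have the same $A,B_1,B_2$ and the same mapping $W_n$ for every $n$. A *W-method* is any rule that produces a sequence from $A,B_1,B_2,\{W_n\}$ and the auxiliary data $\kappa,\{\zeta_i\},x_1,f,D,\xi$. No limit is placed on its evaluations or computations.

In this work, we show that the power of W-methods is governed by
$$\Theta=\sup_{1\le k<n}\ \prod_{i=k+1}^n(\zeta_i\Lambda^2).$$
If $\Theta$ exceeds a constant $T(\kappa,l)$, W-equivalent instances can have different solutions, so every W-method fails (Theorem 1). The ambiguity is always constrained by the facial structure of the solution sets (Theorem 2). If $\Theta\le1+\kappa$, a modification of (2) solves every instance (Theorem 3), even for weights at which $\mathrm{Fix}(W_n)=F_n$ can fail. The constants $1+\kappa$ and $T(\kappa,l)$ do not coincide, but they leave no gap for constant weights (Corollary 1).

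## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$. The definition of a $\kappa$-strict pseudocontraction is equivalent to
$$2\langle(I-S)x-(I-S)y,x-y\rangle\ge(1-\kappa)\|(I-S)x-(I-S)y\|^2.\tag{4}$$

**Lemma 1** ([7,12])**.** *If $S:H_1\to H_1$ is a $\kappa$-strict pseudocontraction, then $\kappa I+(1-\kappa)S$ is nonexpansive. Consequently, $S$ is $\Lambda$-Lipschitz, $\mathrm{Fix}(S)$ is closed and convex, and $x_n\rightharpoonup x$ together with $x_n-Sx_n\to0$ implies $Sx=x$.*

**Lemma 2** ([5, Lemma 1])**.** *The mapping $G$ is nonexpansive. If $\Gamma\neq\emptyset$, then $\mathrm{Fix}(G)=\Gamma$.*

**Lemma 3** ([13])**.** *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

Put $\pi_0=1$, $\pi_k=\zeta_1\cdots\zeta_k$ and $w_k=(\pi_k\Lambda^{2k})^{-1}$, so that $\Theta=\sup_{1\le k<n}w_k/w_n$. For two vectors or two scalars, let
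$$Q(s,t)=\|s\|^2-\|t\|^2-\kappa\|s-t\|^2.$$
Note that $Q(s,t)\ge0$ for real numbers $s\ge t\ge0$. The next lemma is a weighted energy computation of the kind used for Runge–Kutta methods in [14] and for nonexpansive W-mappings in [6].

**Lemma 4.** *Let the $S_i$ be $\kappa$-strict pseudocontractions. Fix $x\in H_1$ and $n\ge1$, and put*
$$u_k=U_{n,k}x,\quad r_k=u_{k+1}-S_ku_{k+1},\quad E_k=\pi_k(x-u_{k+1}),\quad g_k=\Lambda^k\|E_k\|,\quad\rho_k=\|x-S_kx\|.$$
*Then the following hold:*

(i) $x-W_nx=\sum_{k=1}^n\pi_kr_k$, $\ g_0=\|x-W_nx\|$, $\ g_{n-1}=\Lambda^{n-1}\pi_n\rho_n$ *and* $g_n=0$;

(ii) $g_{k-1}-g_k\le\Lambda^{k-1}\pi_k\rho_k$ *for* $1\le k\le n$;

(iii) $2\pi_k\langle r_k,x-p\rangle\ge-\Lambda w_kQ(g_k,g_{k-1})$ *for* $1\le k\le n$ *and* $p\in\mathrm{Fix}(S_k)$.

**Proof.** By (1), we have $E_{k-1}=\pi_k(x-S_ku_{k+1})=E_k+\pi_kr_k$ and $E_n=0$. This gives (i). Since $S_k$ is $\Lambda$-Lipschitz, $\|E_{k-1}\|\le\pi_k\rho_k+\Lambda\|E_k\|$, which is (ii).

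Expanding the squares gives
$$2\pi_k\langle r_k,x-p\rangle-\frac{Q(E_{k-1},E_k)}{\pi_k}=\pi_k\big[2\langle r_k,u_{k+1}-p\rangle-(1-\kappa)\|r_k\|^2\big].\tag{5}$$
The right-hand side is nonnegative by (4). The triangle inequality gives
$$Q(E_{k-1},E_k)\ge-(1-\kappa)\big(\|E_{k-1}\|+\|E_k\|\big)\big(\Lambda\|E_k\|-\|E_{k-1}\|\big)=-\Lambda^{1-2k}Q(g_k,g_{k-1}),\tag{6}$$
where we used $Q(s,t)=(1-\kappa)(s-t)(s+\Lambda t)$ for real $s,t$. Now (iii) follows from (5) and (6). □

**Lemma 5.** *Let the $S_i$ be $\kappa$-strict pseudocontractions, and put $t_n=\max_{1\le k\le n}w_k/w_n$. Suppose that $x\in F_{n-1}$, $W_nx=x$, $p\in F_n$ and $x+t_n(p-x)\in F_{n-1}$. Then $x\in F_n$.*

**Proof.** Since $\rho_k=0$ for $k<n$, Lemma 4 gives $0=g_0\le\dots\le g_{n-1}$. Hence
$$\sum_{k<n}w_kQ(g_k,g_{k-1})\le t_nw_n\sum_{k<n}Q(g_k,g_{k-1})\le t_nw_ng_{n-1}^2.$$
For $k<n$, apply Lemma 4(iii) at the fixed point $x+t_n(p-x)$. For $k=n$, apply it at $p$ and multiply by $t_n$. Adding these inequalities and using $Q(0,g_{n-1})=-(1+\kappa)g_{n-1}^2$, we obtain
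$$0=2t_n\langle x-W_nx,x-p\rangle\ge\Lambda\kappa t_nw_ng_{n-1}^2.$$
Thus $g_{n-1}=0$, and therefore $S_nx=x$. □

The last lemma combines convex averaging of a countable family [15] with the penalty argument of Finsler and Debreu [16].

**Lemma 6.** *Let $\Theta\le1+\kappa$ and $\varepsilon\in(0,1)$. There are positive numbers $\theta_k$ and $\omega_k$, depending only on $\kappa$, $\{\zeta_i\}$ and $\varepsilon$, with $\sum\theta_k<1$ and the following property. For every family of $\kappa$-strict pseudocontractions, the mapping*
$$\overline W_n=I-\sum_{k=1}^n\theta_k(I-W_k)\tag{7}$$
*is $(1+\varepsilon)$-Lipschitz, and for all $x\in H_1$ and $p\in F$,*
$$\|\overline W_nx-p\|^2\le\|x-p\|^2-\|x-\overline W_nx\|^2-\sum_{k=1}^n\omega_k\|x-S_kx\|^2.\tag{8}$$

**Proof.** For $g=(g_0,\dots,g_{n-1})\in\mathbb R^n_+$, define
$$\Phi_n(g)=(1+\kappa)w_ng_{n-1}^2-\sum_{k=1}^{n-1}w_kQ(g_k,g_{k-1}),\qquad P_n(g)=\sum_{k=1}^{n-1}[g_{k-1}-g_k]_+^2.$$
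Suppose that $g\ne0$ and $P_n(g)=0$. Then each $Q(g_k,g_{k-1})$ is nonnegative, and $w_k\le(1+\kappa)w_n$ yields
$$\Phi_n(g)\ge(1+\kappa)w_n\Big[g_0^2+\kappa\sum_{k=1}^{n-1}(g_k-g_{k-1})^2\Big]>0.$$
So $P_n$ is positive on the compact set $\{g\in\mathbb R_+^n:\|g\|=1,\ \Phi_n(g)\le0\}$. By compactness and homogeneity, there are $c,C>0$ such that $\Phi_n(g)+CP_n(g)\ge c\|g\|^2$ on $\mathbb R_+^n$.

For the vector $g$ of Lemma 4, summing (iii) gives $2\langle x-W_nx,x-p\rangle\ge\Lambda\Phi_n(g)$. Parts (i) and (ii) then provide $c_n,C_n>0$, depending only on $\kappa$ and the weights, such that
$$\langle x-W_nx,x-p\rangle\ge c_n\big(\|x-W_nx\|^2+\rho_n^2\big)-C_n\sum_{j<n}\rho_j^2.\tag{9}$$

Choose $\theta_k>0$ successively so that
$$\theta_k\le2^{-k}c_k,\qquad\theta_k(1+\Lambda^k)\le2^{-k}\varepsilon,\qquad\theta_kC_k\le2^{-k}\theta_jc_j\quad(j<k),$$
and put $\omega_k=\theta_kc_k$. Since $W_k$ is $\Lambda^k$-Lipschitz, the second condition gives the Lipschitz bound, as well as $\sum\theta_k<1$. The first condition and the Cauchy–Schwarz inequality give
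$$\|x-\overline W_nx\|^2\le\sum_{k\le n}2^k\theta_k^2\|x-W_kx\|^2\le\sum_{k\le n}\theta_kc_k\|x-W_kx\|^2.$$
Multiply (9), taken at index $k$, by $\theta_k$, and sum over $k\le n$. By the third condition,
$$\langle x-\overline W_nx,x-p\rangle\ge\|x-\overline W_nx\|^2+\tfrac12\sum_{k\le n}\omega_k\rho_k^2.$$
This is equivalent to (8). □

## 3. Main Results

**Theorem 1.** *For all $\kappa,l\in(0,1)$ there is a finite constant $T=T(\kappa,l)$ such that the following hold for all weights $\{\zeta_i\}\subset(0,l]$ with $\Theta>T$.*

(i) *There are two families $\{S_i^0\}$ and $\{S_i^1\}$ of piecewise linear $\kappa$-strict pseudocontractions on $\mathbb R\times\mathbb R^2$ that differ at one index and generate the same $W_n$ for every $n$. Their common fixed-point sets are $[0,\infty)\times\{0\}$ and $\{0\}$, respectively.*

(ii) *There are two W-equivalent instances with $H_1=\mathbb R^6$ and $H_2=\mathbb R$ whose solution sets are distinct singletons. Let $x_1$ be the midpoint of the two solutions. Then every W-method satisfies, on at least one of the instances,*
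$$\limsup_{n\to\infty}\operatorname{dist}(x_n,\Omega)\ge\operatorname{dist}(x_1,\Omega)>0.$$
*For randomized methods, the same holds with expected distances.*

(iii) *Let $X\ne\{0\}$ be a separable Hilbert space and let $\varepsilon>0$. On $H_1=X\oplus\ell^2(\mathbb R^3)$ there are mutually W-equivalent instances, one for each nonempty closed convex subset $C$ of the closed unit ball of $X$, whose solution sets $\Omega_C$ lie within Hausdorff distance $\varepsilon$ of $C\times\{0\}$.*

**Proof.** Points of $\mathbb R\times\mathbb R^2$ are written $x=(a,b)$ with $b=(b_1,b_2)$, and $\mathbf e=(1,0)\in\mathbb R^2$. The constraint to be hidden will move both $a$ and $b$. A block of linear mappings amplifies the movement of $b$ relative to that of $a$. Two nonexpansive mappings then use it to cancel the movement of $a$, and the outer one erases $b$. We divide the proof into five steps.

**Step 1.** We construct the amplifying block. Let $K\ge3$ be an integer, to be fixed in Step 2 in terms of $\kappa$ and $l$, and put $T=K\Lambda^{2K}$.

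Choose $k<n$ with $\prod_{i=k+1}^n(\zeta_i\Lambda^2)>T$ and $n-k$ minimal. Each factor is less than $\Lambda^2\le T$, so $n-k\ge2$. Minimality then gives $\zeta_{k+1}\Lambda^2>1$. Take $S_i=I$ for $i<k$. Then $W_m=I$ for $m<k$, and $W_m=(1-\pi_{k-1})I+\pi_{k-1}U_{m,k}$ for $m\ge k$. After shifting indices, we may therefore assume that $k=1$. In particular,
$$\zeta:=\zeta_2\in[\Lambda^{-2},l].$$

Put $\delta_j=\zeta_3\cdots\zeta_j\le l^{j-2}$. Our choice of $n$ gives $\delta_n\Lambda^{2(n-K-1)}>K$, which forces $n>K+1$. Let $N$ be the least $j>K$ with $\delta_j\Lambda^{2(j-K-1)}>K$. Then $N\ge K+2$, and $\delta_j\Lambda^{2(j-K-1)}\le K\Lambda^2$ for $K<j\le N$. Consequently,
$$\delta_j\Lambda^{j-K-1}\le\Lambda\sqrt K\,l^{j/2-1},\qquad K<j\le N.\tag{10}$$

In both families, let
$$S_i=I\quad(3\le i\le K\text{ or }i>N),\qquad S_i(a,b)=(a,-\Lambda b)\quad(K<i<N).$$
These mappings satisfy (4), because $(1-\kappa)(1+\Lambda)=2$.

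Put $\tau^*=(a+b_1)/2$ and define
$$S_Nx=x-\tau\cdot(1,\mathbf e),$$
where $\tau=0$ in the family $\{S_i^0\}$ and $\tau=\tau^*$ in the family $\{S_i^1\}$. Thus $S_N^0=I$, while $S_N^1$ is the orthogonal projection onto the plane $a+b_1=0$.

By linearity, $x-U_{N,3}x=\sum_{j=3}^N\delta_jS_3\cdots S_{j-1}(x-S_jx)$. Hence
$$U_{N,3}x=(a-\delta\tau,\ cb-\Delta\tau\mathbf e),\tag{11}$$
where
$$\delta=\delta_N,\qquad\Delta=\delta(-\Lambda)^{N-K-1},\qquad c=1-(1+\Lambda)\sum_{j=K+1}^{N-1}\delta_j(-\Lambda)^{j-K-1}.$$
The definition of $N$ gives $\delta/\Delta^2<1/K$. Together with (10), this shows that, uniformly over the admissible weights,
$$\delta\to0,\qquad\Delta\to0,\qquad c\to1,\qquad\delta/\Delta^2\to0\qquad(K\to\infty).\tag{12}$$

**Step 2.** We construct $S_1$ and $S_2$. Take $K$ large enough that $c\ge1/2$, and set
$$\nu=\frac{\zeta\delta}{2(1+\zeta)}\in\Big(0,\frac14\Big),\qquad h=-\frac{(1-\nu)\delta}{\Delta},$$
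$$\mathbf p=\Big(-\frac{\zeta(2ch+\delta/2)}{1-\zeta},\ 2h\Big),\qquad\mathbf q=\Big(h,\ -\frac{2(1-\zeta)h}{\zeta c}\Big),\qquad\mathbf v=\Big(0,\ \frac{\nu}{2h}\Big).$$
Since $\zeta\in[\Lambda^{-2},l]$, we have
$$\frac{\|\mathbf p\|^2+\|\mathbf q\|^2}{\nu}=O\Big(\frac{\delta}{\Delta^2}+\delta\Big),\qquad\|\mathbf v\|=O(|\Delta|),$$
with constants depending only on $\kappa$ and $l$. By (12), we can fix $K=K(\kappa,l)$ so that
$$\|\mathbf p\|^2\le\nu/4,\qquad\|\mathbf q\|^2\le\nu/4,\qquad\|\mathbf v\|\le1/4.\tag{13}$$

Let $Rb=(0,b_1/2)$, $\ell_1(x)=\langle\mathbf p,b\rangle-\nu a$ and $\ell_2(x)=\langle\mathbf q,b\rangle-\nu a$. In both families, define
$$S_1x=\big(a+[\ell_1(x)]_+,\ 0\big),\qquad S_2x=(a,Rb)+[\ell_2(x)]_+(1,\mathbf v).$$

We claim that these mappings are nonexpansive. Each is continuous and is linear on each side of a plane, so it suffices to bound the norms of the linear pieces. The pieces $(a,0)$ and $(a,Rb)$ have norm at most one. For the other pieces, convexity of the square and (13) give
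$$(a+\ell_j(x))^2\le(1-\nu)a^2+\tfrac14\|b\|^2,\qquad j=1,2.$$
Since $\|\mathbf q\|\le1/4$, we also have
$$\|Rb+\ell_2(x)\mathbf v\|^2\le\big(\tfrac9{16}\|b\|+\tfrac\nu4|a|\big)^2\le\tfrac34\|b\|^2+\nu a^2.$$
These estimates prove the claim.

The set $\mathrm{Fix}(S_1)$ is the ray $[0,\infty)\times\{0\}$. All the other mappings fix this ray pointwise, except $S_N^1$, which fixes only its origin. The common fixed-point sets are therefore those stated in (i).

**Step 3.** We show that the two families generate the same W-mappings. Put $s=c\langle\mathbf q,b\rangle-\nu a$. From (11) and $-\Delta h=(1-\nu)\delta$, we get
$$\ell_2(U_{N,3}x)=s+\delta\tau.$$
It follows that
$$U_{N,2}x=\big(a-\zeta\delta\tau,\ (1-\zeta)b+\zeta R(cb-\Delta\tau\mathbf e)\big)+\zeta[s+\delta\tau]_+(1,\mathbf v).$$
Since $\ell_1(1,\mathbf v)=0$ and $\langle\mathbf p,Rb\rangle=hb_1$,
$$\ell_1(U_{N,2}x)=(1-\zeta)\langle\mathbf p,b\rangle+\zeta chb_1-\nu a+\zeta\delta\tau.$$
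The definitions of $\mathbf p$, $\mathbf q$ and $\nu$ give
$$(1-\zeta)\langle\mathbf p,b\rangle+\zeta chb_1-\nu a+\zeta s=-\tfrac12\zeta\delta b_1-(1+\zeta)\nu a=-\zeta\delta\tau^*.$$
Thus $\ell_1(U_{N,2}x)=\zeta(-s-\delta\tau^*+\delta\tau)$, and
$$S_1U_{N,2}x=(a+\zeta\varphi(\tau),\,0),\qquad\varphi(\tau)=-\delta\tau+[s+\delta\tau]_++[-s-\delta\tau^*+\delta\tau]_+.$$
Applying $[t]_+-[-t]_+=t$ with $t=s+\delta\tau^*$ and with $t=s$, we obtain
$$\varphi(\tau^*)-\varphi(0)=-\delta\tau^*+(s+\delta\tau^*)-s=0.$$
So $W_Nx$ is the same for both families at every point $x$. For $m<N$, the mapping $W_m$ does not involve $S_N$, and for $m>N$ we have $W_m=W_N$. This proves (i).

**Step 4.** We prove (ii). Hilbert direct sums of $\kappa$-strict pseudocontractions that fix the origin are well defined and satisfy (4). Their W-mappings act componentwise.

On $\mathbb R^3\oplus\mathbb R^3$, take
$$A\big((a,b),(a',b')\big)=a+a',\qquad B_1=0,\qquad B_2t=t-1.$$
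The families $\{S_i^0\oplus S_i^1\}$ and $\{S_i^1\oplus S_i^0\}$ give W-equivalent instances. Their unique solutions are $z=((1,0),(0,0))$ and $z'=((0,0),(1,0))$. A W-method produces the same sequence for both instances, or the same distribution if it is randomized. The conclusion follows from
$$\|x_n-z\|+\|x_n-z'\|\ge\|z-z'\|=2\|x_1-z\|.$$

**Step 5.** We prove (iii). Let $V$ be a countable dense subset of the unit sphere of $X$. Enumerate $V\times(\mathbb Q\cap[-1,1])$ as $\{(v_j,\sigma_j)\}_{j\ge1}$, and put $\varepsilon_j=2^{-j-1}\varepsilon$. The set
$$Y=\Big\{\big(x,(a_j,b^{(j)})_{j\ge1}\big):\ \|x\|\le1,\ \ b^{(j)}=0,\ \ \varepsilon_j[\langle v_j,x\rangle-\sigma_j]_+\le a_j\le2\varepsilon_j\ \ \forall j\Big\}$$
is nonempty, closed and convex. Take $H_2=H_1$, $A=I$ and $B_1=0$, and let $B_2$ be the normal cone operator of $Y$. Then $\Gamma=Y$.

Given $C$, let $J=\{j:\sup_{x\in C}\langle v_j,x\rangle\le\sigma_j\}$. Strict separation, the boundedness of $C$ and the density of $V$ give
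$$C=\{x:\ \|x\|\le1,\ \langle v_j,x\rangle\le\sigma_j\ \ \forall j\in J\}.$$
Let $S_i$ act as the identity on $X$. On the $j$th copy of $\mathbb R^3$, let it act as $S_i^1$ if $j\in J$ and as $S_i^0$ otherwise. By (i), the W-mappings do not depend on $C$.

The solution set $\Omega_C$ consists of the points of $Y$ with $a_j=0$ for all $j\in J$. Its projection onto $X$ is exactly $C$. The remaining component of each of its points has norm at most $\sum_j2\varepsilon_j=\varepsilon$. This completes the proof. □

Part (iii) says that one sequence $\{W_n\}$ can be compatible, up to $\varepsilon$, with every closed convex subset of a ball. The next theorem shows that $\varepsilon=0$ is impossible. Recall that a convex subset $C'$ of a convex set $C$ is a *face* if it contains every segment of $C$ whose relative interior it meets. A face is *exposed* if it is the set of minimizers over $C$ of a continuous linear functional.

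**Theorem 2.** *Let $\kappa,l\in(0,1)$ and $\{\zeta_i\}\subset(0,l]$.*

(i) *If two W-equivalent instances have solution sets $\Omega$ and $\Omega'$, then $\Omega\cap\Omega'$ is empty or is a face of both.*

(ii) *If every $\mathrm{Fix}(S_i)$ in an instance is an affine subspace, then $\bigcap_n\mathrm{Fix}(W_n)=F$.*

(iii) *Let $\Theta>T(\kappa,l)$, and let $C'$ be a nonempty exposed face of a closed convex set $C$ in a Hilbert space $X$. Then $C\times\{0\}$ and $C'\times\{0\}$ are the solution sets of two W-equivalent instances on $X\oplus\mathbb R^2$.*

*In particular, let $\Theta>T(\kappa,l)$ and let $C'$ be a nonempty closed convex subset of a polyhedron $C\subset\mathbb R^d$. Then $C\times\{0\}$ and $C'\times\{0\}$ are solution sets of W-equivalent instances on $\mathbb R^{d+2}$ if and only if $C'$ is a face of $C$.*

**Proof.** (i) Let $F_n$ refer to the instance with solution set $\Omega$. Let $\Sigma\subset\Omega'$ be a closed segment whose relative interior meets $\Omega$. By W-equivalence, every $W_n$ fixes $\Sigma$ pointwise. We prove by induction that $\Sigma\subset F_n$, the case $n=0$ being trivial.

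Suppose that $\Sigma\subset F_{n-1}$ but $\Sigma\not\subset F_n$. The set $\Sigma\cap F_n$ is a proper closed subsegment, possibly a single point, that meets the relative interior of $\Sigma$. It therefore has an endpoint $p$ in that relative interior which is a limit of points $x\in\Sigma\setminus F_n$. For such an $x$ close enough to $p$,
$$x+t_n(p-x)\in\Sigma\subset F_{n-1}.$$
Lemma 5 gives $x\in F_n$, a contradiction.

Hence $\Sigma\subset F\cap\Gamma=\Omega$. So $\Omega\cap\Omega'$ is a face of $\Omega'$, and by symmetry it is a face of $\Omega$.

(ii) Let $x\in\bigcap_n\mathrm{Fix}(W_n)$ and $p\in F$. If $x\in F_{n-1}$, then the affine set $F_{n-1}$ contains $x+t_n(p-x)$, and Lemma 5 gives $x\in F_n$. Thus $x\in F$. The reverse inclusion follows from (1).

(iii) If $C'=C$, take $S_i=I$ in both instances. Otherwise, after a translation, there is a unit vector $e$ with $\langle e,\cdot\rangle\ge0$ on $C$ and $C'=C\cap e^\perp$. Identify $X\oplus\mathbb R^2$ with $e^\perp\oplus(\mathbb R\times\mathbb R^2)$, and use the families $\{I\oplus S_i^0\}$ and $\{I\oplus S_i^1\}$. In either case, take $A=I$ and $B_1=0$, and let $B_2$ be the normal cone operator of $C\times\{0\}$.

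The last assertion follows from (i) and (iii), because all nonempty faces of a polyhedron are exposed. □

We now turn to the range in which a W-method succeeds.

**Theorem 3.** *Let $\Theta\le1+\kappa$, let an instance be given, and let $G,f,D,\xi$ be as in Section 1. Suppose that $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy:*

(C1) $\sup_n\beta_n<1$;

(C2) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C3) $0<\inf_n\gamma_n\le\sup_n\gamma_n<1$.

*Let $\overline W_n$ be given by Lemma 6 with $\varepsilon=\inf_n\gamma_n$. Then, for every $x_1\in H_1$, the scheme*
$$\begin{cases}y_n=G\big(\gamma_nx_n+(1-\gamma_n)\overline W_ny_n\big),\\ x_{n+1}=\alpha_n\xi f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nD]y_n\end{cases}\tag{14}$$
*is well defined, and $\{x_n\}$ converges strongly to the solution $z$ of (3).*

**Proof.** The first line of (14) is a fixed-point equation for a mapping with Lipschitz constant at most $(1-\gamma_n)(1+\varepsilon)\le1-\varepsilon^2$. It therefore determines $y_n$ uniquely. The operator $\Psi=D-\xi f$ is Lipschitz and strongly monotone with constant $\eta=\bar\xi-\xi\alpha>0$. Since $\Omega$ is nonempty, closed and convex, (3) has a unique solution $z$.

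**Step 1.** We estimate the implicit step. Put $s_n=\|x_n-z\|^2$, $u_n=\gamma_nx_n+(1-\gamma_n)\overline W_ny_n$ and
$$d_n=\|x_n-\overline W_ny_n\|^2+\|y_n-\overline W_ny_n\|^2+\sum_{k\le n}\omega_k\|y_n-S_ky_n\|^2.$$
By Lemma 2,
$$\|y_n-z\|^2\le\|u_n-z\|^2=\gamma_ns_n+(1-\gamma_n)\|\overline W_ny_n-z\|^2-\gamma_n(1-\gamma_n)\|x_n-\overline W_ny_n\|^2.$$
Inserting (8), rearranging and dividing by $\gamma_n<1$, we obtain
$$\|y_n-z\|^2\le s_n-(1-\gamma_n)d_n.\tag{15}$$
We also have $\|x_n-y_n\|^2\le2d_n$ and $\|x_n-u_n\|^2\le d_n$.

**Step 2.** We prove that $\{x_n\}$ is bounded. Write $x_{n+1}=v_n-\alpha_nh_n$, where
$$v_n=\beta_nx_n+(1-\beta_n)y_n,\qquad h_n=Dy_n-\xi f(x_n).$$
Below, $M_1,\dots,M_4$ are constants independent of $n$. By (15), (C1) and (C3), there is $\mu>0$ such that
$$\|v_n-z\|^2\le s_n-2\mu d_n,\qquad\|h_n\|\le M_1(1+\sqrt{s_n}).$$
Moreover,
$$\begin{aligned}\langle h_n,v_n-z\rangle&=\langle\Psi x_n,x_n-z\rangle+\langle D(y_n-x_n),x_n-z\rangle+\langle h_n,v_n-x_n\rangle\\&\ge\eta s_n+\langle\Psi z,x_n-z\rangle-M_2\sqrt{d_n}\,(1+\sqrt{s_n}).\end{aligned}$$
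Expanding $\|v_n-z-\alpha_nh_n\|^2$ and applying Young's inequality gives
$$s_{n+1}\le(1-2\eta\alpha_n)s_n-\mu d_n+2\alpha_n\langle\Psi z,z-x_n\rangle+M_3\alpha_n^2(1+s_n).$$
Put $\chi_n=2\langle\Psi z,z-x_n\rangle+M_3\alpha_n$. For large $n$ we have $M_3\alpha_n\le\eta$ and $\eta\alpha_n\le1$, and hence
$$s_{n+1}\le(1-\eta\alpha_n)s_n+\alpha_n\big(\chi_n-\mu d_n/\alpha_n\big).\tag{16}$$
Since $\chi_n\le\eta s_n/2+M_4$, we get $s_{n+1}\le\max\{s_n,2M_4/\eta\}$ for large $n$. Thus $\{x_n\}$ and $\{\chi_n\}$ are bounded.

**Step 3.** We prove that $\limsup_n(\chi_n-\mu d_n/\alpha_n)\le0$. Otherwise, this expression stays above a positive number along a subsequence. Along it, $d_n\to0$, and we may assume that $x_n\rightharpoonup\bar x$.

Then $y_n\rightharpoonup\bar x$, $u_n\rightharpoonup\bar x$ and $u_n-Gu_n=u_n-y_n\to0$. Also $y_n-S_ky_n\to0$ for each fixed $k$. Lemmas 1 and 2 give $\bar x\in\Omega$. By (3), $\chi_n\to2\langle\Psi z,z-\bar x\rangle\le0$ along the subsequence, which is a contradiction.

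Lemma 3 applied to (16) now gives $s_n\to0$. This completes the proof. □

**Corollary 1.** *Let $\kappa,l\in(0,1)$ and $\zeta_i=l$ for all $i$. A W-method that converges to a point of $\Omega$ on every instance exists if and only if*
$$\kappa\le\frac{1-\sqrt l}{1+\sqrt l}.$$
*Above this value, no W-method can guarantee to reduce the initial distance to $\Omega$ in the limit, even in $\mathbb R^6$.*

**Proof.** The inequality is equivalent to $l\Lambda^2\le1$. If it holds, then $\Theta\le1$ and Theorem 3 applies. Scheme (14) is a W-method, because the coefficients $\theta_k$ do not depend on the family. If the inequality fails, then $\Theta=\infty$ and Theorem 1(ii) applies. □

The first example below shows that the failure of scheme (2), or of the identity $\mathrm{Fix}(W_n)=F_n$, is strictly weaker than the loss of information in Theorem 1.

**Example 1.** Let $\zeta_4=(1+\kappa)\Lambda^{-2}$, and let $\zeta_i=\Lambda^{-2}$ for $i\ne4$. Then $w_k=1$ for $k\le3$ and $w_k=1/(1+\kappa)$ for $k\ge4$. Thus $\Theta=1+\kappa$, and Theorem 3 applies to every instance.

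Let $(g_0,\dots,g_6)=(0,1,2,3,2,1,0)$ and $e_k=(-\Lambda)^{-k}g_k$. Since the signs alternate, (6) is an equality for these numbers, and
$$\sum_{k=1}^6\frac{Q(e_{k-1},e_k)}{\pi_k}=-\Lambda\Big(9-3\kappa-\frac{9+3\kappa}{1+\kappa}\Big)=-3\kappa.$$
Hence there are real numbers $m_k$ with $m_0=m_6=0$ and
$$2(m_{k-1}-m_k)=Q(e_{k-1},e_k)/\pi_k+\kappa/2.$$
Identify $\mathbb R^2$ with $\mathbb C$. For small $t>0$, put
$$E_k=\mathrm ite_k+t^2m_k,\qquad u_{k+1}=1-E_k/\pi_k,\qquad r_k=(E_{k-1}-E_k)/\pi_k.$$
Let $S_k$ be multiplication by $1-r_k/u_{k+1}$ for $k\le6$, and let $S_k=I$ for $k>6$.

For $k\le6$, $x=1$ and $p=0$, the left-hand side of the algebraic identity (5) equals $\kappa t^2/2+O(t^4)>0$. So $S_k$ satisfies (4), and $\mathrm{Fix}(S_k)=\{0\}$. Backward induction gives $U_{6,k}1=u_k$. Since $u_1=1$, we conclude that $W_n=I$ for all $n\ge6$.

Take $A=D=I$, $B_1=B_2=0$, $f\equiv1$ and $\xi=1$, with any parameters satisfying (C1)–(C3). For small $t$, the mappings $W_1,\dots,W_5$ are close to $I$, so (2) is well defined. For $n\ge6$ it reads $x_{n+1}=x_n+\alpha_n(1-x_n)$. Thus (2) converges to $1\notin\Omega=\{0\}$, whereas (14) converges to $0$.

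**Example 2.** The constant $1+\kappa$ in Theorem 3 cannot be replaced by $(1+\kappa)/(1-\kappa)$, whichever W-method is used. Let $\zeta_2=\Lambda^{-1}$, and let $\zeta_i=\Lambda^{-2}$ for $i\neq2$, so that $\Theta=\Lambda$.

On $\mathbb R$, let $S_1x=\max\{x,-\Lambda x\}$ and $S_i=I$ for $i\ge3$. Let $S_2$ be either $I$ or $x\mapsto\min\{x,-\Lambda x\}$. All slopes lie in $[-\Lambda,1]$, so (4) holds. For the second choice, $U_{2,2}x=\min\{x,-x/\Lambda\}$, and hence $S_1U_{2,2}=S_1$. The two families therefore generate the same W-mappings. With the remaining data of Example 1, the solutions of (3) are $1$ and $0$, respectively.

## 4. Conclusions

We studied how far the theorem of Ceng and Yuan extends to strict pseudocontractions when the family is accessible only through its W-mappings. If $\Theta\le1+\kappa$, strong convergence holds after the W-mappings are averaged. If $\Theta>T(\kappa,l)$, a constraint can be added without changing any $W_n$, and no W-method solves every instance. For constant weights, these results give the exact limit. In the second range, the subsets of a polyhedron that can be confused with it are exactly its faces. We have not determined which nonconstant weights with $1+\kappa<\Theta\le T(\kappa,l)$ lose information, nor whether non-exposed faces can be hidden.
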